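\documentclass[11pt,oneside]{amsart}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{geometry}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}

\begin{document}
\title[A Variational Proof for the KGM Sampler]{An Elementary and Sharp Complexity Bound for the Kent-Ganeiber-Mardia Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Kent--Ganeiber--Mardia sampler draws from a Bingham distribution by rejection from an angular central Gaussian proposal. Power recently proved that, in dimension $d$, its acceptance probability $\alpha_D$ is at least $(0.759\ldots)/\sqrt{d}$ for every parameter $D$. That proof rests on the Gaussian $S$-inequality and on an extremal theorem for Gaussian quadratic forms.

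This note gives a short proof which needs neither result, and which finds the worst case exactly:
\[
\inf_D\alpha_D=\frac{\Gamma(d/2)}{\sqrt{2\pi\ee}}\left(\frac{2\ee}{d}\right)^{d/2}\geq\sqrt{\frac{2}{\ee d}}=\frac{0.857\ldots}{\sqrt d}.
\]
The tools are one Lagrange multiplier and one integration by parts on the sphere.
\end{abstract}

\maketitle

\section{Introduction}

The Bingham family is the standard model for a random axis through the origin.

\begin{defn}
Let $d\geq2$, and let $\sigma$ be the uniform probability measure on $\Sph$. For symmetric $D\in\mathbb{R}^{d\times d}$, the law $\mathsf{Bingham}(D)$ has $\sigma$-density
\[
\pi_D(x)\propto\exp\left(-x^\top Dx\right).
\]
\end{defn}

Kent, Ganeiber and Mardia (\cite{KGM}, hereafter KGM) simulate this law by rejection, using the direction of a Gaussian vector as the proposal.

\begin{defn}
For positive definite $B\in\mathbb{R}^{d\times d}$ and $Y\sim\mathcal{N}(0,B^{-1})$, the direction $Y/\|Y\|$ follows the angular central Gaussian law $\mathsf{ACG}(B)$. Integrating out the radius gives its $\sigma$-density,
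\[
q_B(x)=(\det B)^{1/2}\left(x^\top Bx\right)^{-d/2}.
\]
\end{defn}

Write $\alpha_D$ for the acceptance probability of the optimally tuned KGM sampler. Numerical evidence led KGM to expect that $\alpha_D$ is smallest when the target is highly concentrated. Ge, Lee, Lu and Risteski \cite{GLLR} subsequently gave a rigorous analysis of a different exact sampler, whose cost is polynomial in $d$ and in the spectral range of $D$.

A guarantee for the KGM sampler itself is due to Power \cite[Theorem 5]{Power}, who showed that for all $d\geq2$ and all $D$,
\begin{equation}\label{eq:power}
\alpha_D\geq\frac{c_\star}{\sqrt d},\qquad c_\star=2\sqrt{\pi}\,a_0\phi(a_0)=0.759\ldots,
\end{equation}
where $\phi$ is the standard normal density and $a_0$ is its upper quartile. Power expresses $\alpha_D$ through the density of a weighted sum of chi-squared variables at its mean, and bounds this density by means of two substantial theorems, due to Sz\'ekely and Bakirov \cite{SB} and to Lata\l a and Oleszkiewicz \cite{LO}. The same paper shows that no constant above $\sqrt{2/\ee}=0.857\ldots$ is possible, and leaves the gap open.

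Our purpose is to prove \eqref{eq:power} by calculus alone. The argument also closes the gap, and confirms in every dimension that concentration about a single axis is the worst case.

We begin by recalling the sampler and rederiving Power's reduction to a density. We then minimise this density over the weights. The key step is that, if a minimiser had two different non-zero weights, then a non-constant function of a Bingham vector would have variance zero. We finish by comparing the argument with earlier ones.

\section{The sampler and its tuning}

For $s>0$, define
\[
h_d(s)=\frac{(s/2)^{d/2}\exp(-s/2)}{\Gamma(d/2)},
\]
and put $h_d(\infty)=0$. This function is bounded and continuous on $(0,\infty]$, and has its unique maximum at $s=d$.

The matrices $D$ and $D+c\mathbf{I}_d$ give the same target, so we may take the least eigenvalue of $D$ to be zero. For $\beta>0$, set $B=\beta\mathbf{I}_d+2D$. The KGM sampler proposes $x$ from $\mathsf{ACG}(B)$ and accepts it with probability $h_d(x^\top Bx)/h_d(d)$. Accepted points have the correct law, because on the sphere
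\begin{equation}\label{eq:product}
q_B(x)\,h_d\left(x^\top Bx\right)=\frac{(\det B)^{1/2}}{2^{d/2}\Gamma(d/2)}\exp\left(-\tfrac12x^\top Bx\right)\propto\pi_D(x).
\end{equation}
Integrating over $x$, we see that the overall acceptance probability depends on $\beta$ only through the factor $\ee^{-\beta/2}(\det B)^{1/2}$. Its logarithmic derivative is $\frac12(\operatorname{tr}B^{-1}-1)$, which decreases strictly from $+\infty$ to $-\frac12$. The optimal $\beta$ is therefore the unique solution of
\[
\operatorname{tr}B^{-1}=1,
\]
and $\alpha_D$ refers to this choice. In particular, the eigenvalues of the tuned matrix $B^{-1}$ form a point of the simplex
\[
\Delta_d=\left\{w\in[0,1]^d:w_1+\cdots+w_d=1\right\}.
\]

\section{Polar coordinates turn the acceptance probability into a density}

For $w\in\Delta_d$ and $G\sim\mathcal{N}(0,\mathbf{I}_d)$, let $S_w=\sum_iw_iG_i^2$. We compute the density of $S_w$ in two ways.

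First, write $G=\|G\|U$, where $U\sim\sigma$ is independent of $\|G\|^2\sim\chi^2_d$. Then $S_w=\|G\|^2\sum_iw_iU_i^2$, and the sum is almost surely positive. For $v>0$, the density of $v\chi^2_d$ at $t>0$ is $t^{-1}h_d(t/v)$. Hence $S_w$ has density
\begin{equation}\label{eq:mixture}
f_w(t)=\frac1t\int_{\Sph}h_d\left(\frac{t}{\sum_iw_iu_i^2}\right)\sigma(\dd u),
\end{equation}
which is continuous in $(t,w)\in(0,\infty)\times\Delta_d$ by bounded convergence. Define
\[
F(w):=f_w(1).
\]
Thus $F$ is continuous on the closed simplex. Since a continuous density is determined by its law, $F(w)$ is unchanged when zero weights are inserted or deleted, and we use the same letter $F$ in every dimension.

Second, suppose that all the weights are positive, and let $B$ be any symmetric matrix with eigenvalues $b_i=1/w_i$. Then $S_w$ is distributed as $\|Y\|^2$ with $Y\sim\mathcal{N}(0,B^{-1})$. Writing the density of $Y$ in polar coordinates gives
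\begin{equation}\label{eq:polar}
F(w)=\frac{(\det B)^{1/2}}{2^{d/2}\Gamma(d/2)}\int_{\Sph}\exp\left(-\tfrac12x^\top Bx\right)\sigma(\dd x).
\end{equation}
This is the representation of the Bingham normalising constant used by Kume and Wood \cite{KW}. Comparing it with \eqref{eq:product} recovers Power's identity
\begin{equation}\label{eq:alpha}
\alpha_D=\frac{F(w)}{h_d(d)},
\end{equation}
where $w$ lists the eigenvalues of the tuned matrix $B^{-1}$. Our task is thus to minimise $F$ over $\Delta_d$.

\section{Minimising the density}

\subsection{Equal weights are not a minimiser}

At the vertex $(1,0,\ldots,0)$ we have $S_w\sim\chi_1^2$, so that $F$ equals $(2\pi\ee)^{-1/2}$. Now take $t=1$ in \eqref{eq:mixture}. At the vertex, the integrand is $h_d(u_1^{-2})$, which is less than $h_d(d)$ for almost every $u$. At equal weights, the integrand is identically $h_d(d)$. Hence, for every $d\geq2$,
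\begin{equation}\label{eq:centre}
\frac{1}{\sqrt{2\pi\ee}}=F(1,0,\ldots,0)<F\left(\tfrac1d,\ldots,\tfrac1d\right).
\end{equation}

\subsection{A moment identity from rotation invariance}\label{sec:rotation}

Let $X$ be a random point of $\Sph$ with $\sigma$-density proportional to $g(x)=\exp(-\frac12\sum_\ell b_\ell x_\ell^2)$. For $i\neq j$, the operator $L=x_i\partial_j-x_j\partial_i$ generates the rotations of the $(i,j)$-plane. These preserve $\sigma$, so $\int L\psi\,\dd\sigma=0$ for every smooth $\psi$. Since
\[
L\left(x_ix_j\,g\right)=\left(x_i^2-x_j^2-(b_j-b_i)\,x_i^2x_j^2\right)g,
\]
we obtain
\begin{equation}\label{eq:rotation}
\E\left[X_i^2\right]-\E\left[X_j^2\right]=(b_j-b_i)\,\E\left[X_i^2X_j^2\right].
\end{equation}
This identity is known: it is the Euler--Darboux equation for the Bingham normalising constant, as in Sei and Kume \cite[Lemma 3]{SK}.

\subsection{A minimiser with positive weights has equal weights}\label{sec:critical}

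Suppose that $w$ minimises $F$ over $\Delta_d$, and that every $w_i$ is positive. Put $b_i=1/w_i$, and let $X$ be as in Section \ref{sec:rotation}.

With $B=\operatorname{diag}(b_1,\ldots,b_d)$, the right-hand side of \eqref{eq:polar} is a smooth positive function of $b\in(0,\infty)^d$. The derivative of its logarithm with respect to $b_i$ is $\frac12(w_i-\E[X_i^2])$. We are at a minimum of this function subject to $\sum_ib_i^{-1}=1$, and the constraint has non-zero gradient $(-w_i^2)_i$. There is therefore a Lagrange multiplier $\mu$ with
\[
w_i-\E\left[X_i^2\right]=\mu w_i^2,\qquad i=1,\ldots,d.
\]
As $\sum_iw_i=1=\sum_iX_i^2$, summing over $i$ shows that $\mu=0$. Hence
\begin{equation}\label{eq:second}
\E\left[X_i^2\right]=w_i\qquad\text{for all }i.
\end{equation}
The left-hand side of \eqref{eq:rotation} is now $w_i-w_j=(b_j-b_i)w_iw_j$, and cancelling $b_j-b_i$ gives
\begin{equation}\label{eq:fourth}
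\E\left[X_i^2X_j^2\right]=w_iw_j\qquad\text{whenever }w_i\neq w_j.
\end{equation}

In words, squared coordinates with different weights are uncorrelated. We play this off against the fact that the squared coordinates sum to one. Let $I=\{i:w_i=w_1\}$ and $V=\sum_{i\in I}X_i^2$, so that $1-V=\sum_{j\notin I}X_j^2$. By \eqref{eq:second} and \eqref{eq:fourth},
\[
\operatorname{Var}(V)=-\operatorname{Cov}(V,1-V)=-\sum_{i\in I}\sum_{j\notin I}\operatorname{Cov}\left(X_i^2,X_j^2\right)=0.
\]
Since $X$ has a positive density, the continuous function $x\mapsto\sum_{i\in I}x_i^2$ is constant on $\Sph$. It equals $1$ at the first coordinate vector, and would vanish at the $j$th if $j\notin I$. Thus $I$ contains every index, and $w=(\frac1d,\ldots,\frac1d)$.

\subsection{The density and acceptance bounds}

By continuity, $F$ attains its minimum over the compact set $\Delta_d$. Take any minimiser, and suppose that it has $k\geq2$ non-zero weights. Deleting the zeros leaves a point of $\Delta_k$ with positive weights. This point minimises $F$ over $\Delta_k$, because any competitor can be padded with zeros. Its weights are then equal, by Section \ref{sec:critical} in dimension $k$, which contradicts \eqref{eq:centre} in dimension $k$. So every minimiser has $k=1$, and we have proved the following.

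\begin{thm}\label{thm:density}
For every $w\in\Delta_d$, the density of $\sum_iw_iG_i^2$ at its mean satisfies
\[
F(w)\geq\frac{1}{\sqrt{2\pi\ee}},
\]
with equality exactly when a single weight is non-zero.
\end{thm}

We now insert this into \eqref{eq:alpha}. Stirling's lower bound $\Gamma(x)\geq\sqrt{2\pi/x}\,(x/\ee)^x$, valid for all $x>0$ (see \cite{Jameson}), gives $h_d(d)\leq\sqrt{d/(4\pi)}$. As the number of proposals up to the first acceptance is geometric, the main result follows.

\begin{thm}\label{thm:main}
Let $d\geq2$, and let $D\in\mathbb{R}^{d\times d}$ be symmetric. Under optimal tuning, the acceptance probability of the KGM sampler obeys
\[
\alpha_D\geq A_d:=\frac{\Gamma(d/2)}{\sqrt{2\pi\ee}}\left(\frac{2\ee}{d}\right)^{d/2}\geq\sqrt{\frac{2}{\ee d}}.
\]
The number $N$ of proposals used per sample therefore has mean
\[
\E[N]=\alpha_D^{-1}\leq\sqrt{\ee d/2}=(1.165\ldots)\sqrt d.
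\]
\end{thm}

Since $\sqrt{2/\ee}=0.857\ldots>c_\star$, this contains \eqref{eq:power}.

\subsection{Sharpness of the constant}

Following \cite{Power}, take $D_T=\operatorname{diag}(0,T,\ldots,T)$. All the associated weights but the first are at most $1/(2T)$, so $w\to(1,0,\ldots,0)$ as $T\to\infty$. The continuity of $F$ and \eqref{eq:alpha} give $\alpha_{D_T}\to A_d$, and therefore
\[
\inf_D\alpha_D=A_d\qquad\text{for every }d\geq2.
\]
For example, the worst-case acceptance probability is $A_2=\sqrt{\ee/(2\pi)}=0.657\ldots$ on the circle, and $A_3=\ee/\sqrt{27}=0.523\ldots$ on $\mathbb{S}^2$. Stirling's formula gives $\sqrt d\,A_d\to\sqrt{2/\ee}$, so the dimension-free constant in Theorem \ref{thm:main} is also optimal.

\section{Comparison with earlier arguments}

The present proof shares the identity \eqref{eq:alpha} and the use of Stirling's bound with \cite{Power}, and differs in how $F$ is bounded. Power passes through the probability $p=\mathbb{P}(S_w\leq1)$. The $S$-inequality \cite{LO} yields $F(w)\geq a\phi(a)$, where $\mathbb{P}(|G_1|\leq a)=p$. The theorem of Sz\'ekely and Bakirov \cite{SB}, together with the median--mean inequality for chi-squared laws, then confines $a$ to $[a_0,1]$. The first step is tight for a single weight, whereas $a$ approaches $a_0$ for many equal weights, and this mismatch accounts for the smaller constant. Minimising $F$ directly removes all three inputs.

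Studying extremal weights through first-order conditions is an established strategy. It is used for distribution functions of quadratic forms and gamma sums in \cite{SB,RKS}. For densities, the nearest analogue concerns central sections of the regular simplex, where the summands are exponential and the weights have sum zero and unit Euclidean norm. In that setting, Tang \cite{Tang} obtained an asymptotically sharp lower bound by contour integration. Ambrus and G\'argy\'an \cite{AG} found the exact minimum using Lagrange multipliers, one of which they likewise identify by summing the equations. They then count zeros to show that a critical point has at most three distinct non-zero weights, and analyse the remaining cases. The step particular to this note is the variance computation of Section \ref{sec:critical}, which under our constraint leaves no such cases to analyse.

\section{Conclusion}

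The $d^{-1/2}$ guarantee for the KGM sampler follows from a first-order condition and the rotation invariance of the sphere. The same reasoning identifies the worst-case acceptance probability as $A_d$, the value approached when the target concentrates about one axis. The corresponding question for Fisher--Bingham targets, raised in \cite{Power}, is not treated here: a linear term in the exponent adds third moments to \eqref{eq:rotation}, so the argument does not carry over as it stands.

\end{document}
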